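# On the Poisson Behaviour and the Threshold of Constant-Rate Linear MDS Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kindarji, Cohen and Chabanne estimated the decoding threshold of a maximum-distance separable (MDS) code from its weight distribution, which depends only on the parameters $[n,k]_q$. This paper asks how much the choice of the code matters once the parameters are fixed. Can one MDS code correct noticeably more random errors than another, or than a random code?

We show that the answer is no for long linear MDS codes of rate bounded away from $0$ and $1$. At any radius below $n-k$, the number of codewords near a uniformly random word is asymptotically Poisson if its mean is at most a small multiple of $\ln q$. It is asymptotically Gaussian if its mean tends to infinity subexponentially in $n$. In a second part, we turn to the $q$-ary symmetric channel with crossover probability bounded away from $0$ and $1$. The maximum-likelihood error probability of every such code is $1+o(1)$ times the average for random codes of the same size, and we give a formula for its threshold with error $O(n^{-1-c})$ for some $c>0$.

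## I. Introduction

The authentication protocol of Bringer et al. [1] hides a Reed–Solomon codeword in noise. To find how much noise defeats an unbounded adversary, Kindarji, Cohen and Chabanne [2] studied the *threshold* $p_c$ of an MDS code. This is the crossover probability at which maximum-likelihood (ML) decoding fails half of the time. They estimated it by a union bound and left its exact value open.

The sharpness of this transition is a separate question. It was treated by Tillich and Zémor [3] for binary codes, and for $q$-ary linear codes of large distance by Pernice, Sprumont and Wootters [4], who also pointed out gaps in the sharpness argument of [2]. We use none of these sharpness results.

Earlier estimates of the error probability look at one or two codewords at a time. McEliece, and then Rudra and Uurtamo (see [5]), showed that over large alphabets random errors are corrected almost up to the minimum distance. The method of Shulman and Feder [6] derives random-coding upper bounds from the weight distribution. Closest to this paper, Riasat and Mahdavifar [7] use pairwise intersections of balls to bound the fraction of the space covered by an MDS code, and they compare Reed–Solomon and random codes numerically.

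Two moments suffice to locate $p_c$ within $O(1/n)$, and to decide whether a list is typically empty when its mean size tends to $0$ or to infinity. They do not give the law of the list size. When the mean is of order $1$, they leave a constant factor undetermined in the covered fraction, and in the error probability below the threshold.

From three codewords on, the parameters no longer determine the joint probabilities. This is the subject of the higher-order MDS codes of Roth [8] and of Brakensiek, Gopi and Makam [9]. In the worst case the differences are large. Generic Reed–Solomon codes achieve list-decoding capacity [9], whereas some Reed–Solomon codes of constant rate have superpolynomial lists just beyond the Johnson radius [10].

We show that these differences disappear around a typical word, for every linear MDS code of rate bounded away from $0$ and $1$. The main step is to prove that randomly chosen low-weight parity checks span no unexpected low-weight check, even when their number is a small constant times $n$. It uses random coordinates to cut down a subspace, an idea borrowed from the pruning argument of Kopparty, Ron-Zewi, Saraf and Wootters [11]. The limit laws then follow by the classical sieve and moment methods.

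## II. The List of a Random Word

Fix $0<\varepsilon\le 1/2$. Throughout, $C$ is a linear $[n,k]_q$ MDS code with
$$\varepsilon n\le k\le(1-\varepsilon)n,\qquad r=n-k .$$
All constants depend only on $\varepsilon$, and $n$ is large in terms of $\varepsilon$. We use two standard facts [12, Ch. 11]: the dual $C^\perp$ is MDS with minimum distance $k+1$, and $r\le q-1$. In particular $q>\varepsilon n$.

Let $Y$ be uniform in $\mathbb F_q^n$, and let $W_t$ be the number of codewords within distance $t$ of $Y$. Its mean is
$$\lambda_t=q^{-r}\sum_{w\le t}\binom nw(q-1)^w .$$

### A. Agreement Sets and Parity Checks

For $A\subseteq[n]$ with $|A|\ge k$, let $V_A$ be the space of words of $C^\perp$ supported in $A$. It has dimension $|A|-k$.

Call $A$ *consistent* if some codeword, necessarily unique, agrees with $Y$ on $A$. This is equivalent to $Y\perp V_A$, so
$$\Pr[A_1,\dots,A_j\text{ are consistent}]=q^{-\dim(V_{A_1}+\dots+V_{A_j})}. \tag{1}$$
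Call $A$ an *agreement set* if, in addition, that codeword differs from $Y$ everywhere outside $A$. For $t\le r$, let $\mathcal L_t$ be the family of agreement sets of size at least $n-t$. Then $W_t=|\mathcal L_t|$. Put
$$\sigma(A)=q^{k-|A|},\qquad \pi(A)=\sigma(A)(1-1/q)^{n-|A|},\qquad s_0=\lfloor 3n/\ln q\rfloor .$$
Note that $s_0=o(n)$.

**Lemma 1.** *Let $A\ne A'$ have size at least $k$.*

1. *$A$ is an agreement set with probability $\pi(A)$, and $\pi(A)\le\sigma(A)\le e\,\pi(A)$.*
2. *$A$ and $A'$ are both agreement sets with probability at most $\sigma(A)\sigma(A')$, and with probability $0$ if $|A\cap A'|\ge k$.*
3. *$\sum_{|A|>k+s_0}\pi(A)\le q^{-2/3}$.*

*Proof.* If $A$ is consistent, its codeword is determined by $Y|_A$. Each other coordinate of $Y$ differs from it independently with probability $1-1/q$. There are at most $q-1$ such coordinates, and $(1-1/q)^{q-1}\ge1/e$. This proves 1.

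Two codewords that agree in $k$ positions are equal, so distinct agreement sets meet in fewer than $k$ positions. In that case $V_A\cap V_{A'}=0$, and (1) gives 2.

For 3, there are at most $2^n$ sets, and $q^{s_0+1}\ge\max(q,e^{3n})\ge q^{2/3}e^n$. ∎

### B. Random Shortenings of the Dual Code

Set
$$\beta=\varepsilon/8,\qquad \eta=\varepsilon\beta^2/256,\qquad \gamma=\eta/5 .$$

**Lemma 2.** *Let $U\subseteq\mathbb F_q^n$ be a subspace of dimension at most $\gamma n$. Let $A$ be a uniformly random set of size $k+s$, where $0\le s\le\gamma n$. With probability at least $1-e^{-\gamma n}$, no nonzero word of $V_A$ agrees with a vector of $U$ in $\beta n$ or more positions of $A$.*

*Proof.* Let $m=\lfloor\eta n\rfloor$, and let $X$ be a uniformly random $m$-subset of $A$. Let $E$ be the event that $v|_X\in U|_X$ for some nonzero $v\in V_A$.

If $A$ violates the conclusion, then $X$ lies within the positions of agreement with probability at least $((\beta n-m)/n)^m\ge(\beta/2)^m$. Hence
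$$\Pr[A\text{ violates the conclusion}]\le(2/\beta)^m\Pr[E]. \tag{2}$$

To bound $\Pr[E]$, generate the pair in the opposite order. Choose $X$, then a uniformly random $N_0\supseteq X$ of size $k+m$. Delete uniformly random elements outside $X$, one at a time, to obtain
$$N_0\supset N_1\supset\dots\supset N_{m-s}=A .$$
By symmetry, $(X,A)$ has the same law as before. Consider the decreasing subspaces
$$T_i=\{v\in V_{N_i}: v|_X\in U|_X\}.$$
A word of $V_{N_0}$ that vanishes on $X$ has weight at most $k$, so it is zero. Restriction to $X$ is therefore injective on $V_{N_0}$, and $\dim T_0\le\dim U\le\gamma n$.

Call a step *wasted* if $T_{i+1}=T_i\neq0$. A nonzero word of $T_i$ has weight at least $k+1$, so it has fewer than $m$ zeros in $N_i$. A wasted step must delete one of these zeros, out of at least $k-m\ge k/2$ possible choices. Given the past, each step is thus wasted with probability at most $2m/k\le\beta^2/128$.

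The event $E$ says that $T_{m-s}\ne0$. This requires at least $m-s-\gamma n\ge m/2$ wasted steps, so
$$\Pr[E]\le 2^m(\beta^2/128)^{m/2}.$$
The right-hand side of (2) is then at most $8^{-m/2}\le e^{-\gamma n}$. ∎

Call a sequence $(A_1,\dots,A_j)$ *separated* if every sum $v_1+\dots+v_j$, with $v_i\in V_{A_i}$ and at least two nonzero terms, has weight greater than $k+\beta n$. The sum of the spaces $V_{A_i}$ is then direct.

**Lemma 3.** *Let $A_1,\dots,A_j$ be independent uniformly random sets of sizes $k+s_1,\dots,k+s_j$, where $s_i\ge1$ and $\sum s_i\le\gamma n$. They are separated with probability at least $1-j^2e^{-\gamma n}$.*

*Proof.* For $i<l$, the hypergeometric variable $|A_l\setminus A_i|$ has mean at least $k(r-\gamma n)/n\ge7\varepsilon n/16$. By Hoeffding's inequality, it is below $3\beta n$ with probability at most $e^{-\varepsilon^2n/128}\le e^{-\gamma n}$.

For each $i$, condition on the other sets and apply Lemma 2 to $A_i$ and $U_i=\sum_{l\ne i}V_{A_l}$. With probability at least $1-j^2e^{-\gamma n}$, all $j$ conclusions hold and every union of two of the sets has size at least $k+3\beta n$.

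Assume this, and suppose that $v_1+\dots+v_j$ has weight at most $k+\beta n$, with $v_i,v_l\ne0$ and $i\neq l$. The sum has at least $2\beta n$ zeros in $A_i\cup A_l$. So it has at least $\beta n$ zeros in one of the two sets, say $A_i$. In those positions $v_i$ agrees with a vector of $U_i$, a contradiction. ∎

### C. Near-Independence of Agreement Sets

Fix $t<r$, and let
$$\mathcal A=\{A:\ n-t\le|A|\le k+s_0\}.$$
In this subsection we assume $\mathcal A\ne\emptyset$. Then $s_0\ge1$, so $\ln q\le3n$. Put
$$J_0=\Big\lfloor\frac{\gamma\ln q}{12}\Big\rfloor,\qquad h=\Big\lfloor\frac{\gamma n}{8\ln n}\Big\rfloor,\qquad \delta=e^{-\gamma n/10},$$
so that $2J_0s_0+h\le\gamma n$.

An *enlargement* of $(A_1,\dots,A_j)$ is a sequence of supersets $A_i'\supseteq A_i$ with $\sum|A_i'\setminus A_i|\le h$. A sequence is *good* if all its enlargements are separated, and *bad* otherwise. The order of the sets plays no role, so these terms also apply to families. Subfamilies of good families are good. For a family $F$, write $\sigma(F)$ and $\pi(F)$ for the products over its members.

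**Lemma 4.** *Let $j\le2J_0$.*

1. *A sequence of $j$ independent uniformly random sets, of prescribed sizes in $[k+1,k+s_0]$, is bad with probability at most $\delta$.*
2. *If $F\subseteq\mathcal A$ is good and $|F|=j$, then $|\Pr[F\subseteq\mathcal L_t]-\pi(F)|\le\delta\,\sigma(F)$.*
3. *If $H\subseteq\mathcal A$ is a good family with one more set added, then $\Pr[H\subseteq\mathcal L_t]\le\sigma(H)$.*

*Proof.* (1) There are at most $(jn+1)^h\le n^{2h}\le e^{\gamma n/4}$ enlargements. Once the number of points added to each set is fixed, a uniformly random enlargement is again a sequence of independent uniform sets. By Lemma 3, the expected number of non-separated enlargements is at most $e^{\gamma n/4}n^2e^{-\gamma n}\le\delta$.

(2) The members of $F$ are all consistent with probability $\sigma(F)$. Condition on this. They are all agreement sets exactly when none of the events
$$\text{“}A\cup\{x\}\text{ is consistent”}\qquad(A\in F,\ x\notin A)$$
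occurs. Let $M\le jr$ be the number of these events. By goodness and (1), any $l\le h$ of them occur together with conditional probability exactly $q^{-l}$.

By the Bonferroni inequalities, the conditional probability that none occurs lies between the partial sums of orders $h-1$ and $h$ of $\sum_l(-1)^l\binom Mlq^{-l}$. The same is true of $(1-1/q)^M=\pi(F)/\sigma(F)$. Since $r\le\min(n,q)$, we have $M/q\le r(\ln q)/q\le\ln n$. The two quantities therefore differ by at most
$$\binom Mhq^{-h}\le\Big(\frac{e\ln n}{h}\Big)^h=e^{-(\gamma/8-o(1))n}\le\delta .$$

(3) Write $H=F\cup\{A'\}$ with $F$ good. By Lemma 1, we may assume $|A'\cap A|<k$ for every $A\in F$. Let $v\in V_{A'}\cap\sum_{A\in F}V_A$. Its weight is at most $k+s_0\le k+\beta n$, so by separation it lies in a single $V_A$. It is then supported in $A\cap A'$, hence zero. The sum over $H$ is thus direct, and (1) applies. ∎

Part 3 allows us to discard the words $Y$ with degenerate lists, without bounding the size of those lists. We also introduce a thinning parameter, which will be used at large radii.

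Let $0<\theta\le1$. Form $\mathcal S$ by keeping each member of $\mathcal L_t\cap\mathcal A$ independently with probability $\theta$. Form $\mathcal S^*$ by including each $A\in\mathcal A$ independently with probability $\theta\pi(A)$. Put
$$\mu=\theta\sum_{A\in\mathcal A}\pi(A),\qquad \nu=\theta\sum_{A\in\mathcal A}\sigma(A)\le e\mu .$$

**Lemma 5.** *Let $1\le J\le J_0$, and let $G$ be the event that every subfamily of $\mathcal S$ of size at most $J$ is good. For $0\le j\le J$,*
$$\Delta_j:=\sum_{F\subseteq\mathcal A,\ |F|=j}\big|\Pr[F\subseteq\mathcal S,\ G]-\Pr[F\subseteq\mathcal S^*]\big|\le2\delta\,\frac{\nu^j}{j!}\sum_{l=0}^J\frac{\nu^l}{l!}.$$

*Proof.* Draw $i\le2J_0$ sets independently, each with law $\theta\sigma(\cdot)/\nu$ on $\mathcal A$. Given their sizes they are uniform, so Lemma 4(1) gives
$$\sum_{H\text{ bad},\ |H|=i}\theta^i\sigma(H)\le\delta\,\nu^i/i!. \tag{3}$$

If $F$ is bad, then $\Pr[F\subseteq\mathcal S,G]=0$. By (3), such families contribute at most $\delta\nu^j/j!$ to $\Delta_j$. By Lemma 4(2), the sum of $|\Pr[F\subseteq\mathcal S]-\Pr[F\subseteq\mathcal S^*]|$ over good $F$ is also at most $\delta\nu^j/j!$.

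It remains to sum $\Pr[F\subseteq\mathcal S,\ G\text{ fails}]$ over good $F$. On this event, take a bad subfamily of $\mathcal S$ of size at most $J$, and add its members to $F$ one at a time. Stop at the first bad family $H$. Then $j<|H|\le j+J$, and Lemma 4(3) applies to $H$. Each $H$ contains $\binom{|H|}j$ families of size $j$. By (3), the sum is at most
$$\delta\sum_{i=j+1}^{j+J}\binom ij\frac{\nu^i}{i!}=\delta\,\frac{\nu^j}{j!}\sum_{l=1}^J\frac{\nu^l}{l!}.$$
Adding the three bounds proves the lemma. ∎

### D. A Poisson Law for Linear MDS Codes

Let $\mathcal B_t$ be the random family that contains each set $A$ of size at least $n-t$ independently with probability $\pi(A)$. Its law does not depend on the code. Write $d_{TV}$ for total variation distance.

**Theorem 1.** *There is $c=c(\varepsilon)>0$ such that the following hold for all large $n$, every linear $[n,k]_q$ MDS code with $\varepsilon\le k/n\le1-\varepsilon$, and every radius $0\le t<n-k$.*

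*(a) If $\lambda_t\le c\ln q$, then*
$$d_{TV}(\mathcal L_t,\mathcal B_t)\le q^{-c}\quad\text{and}\quad d_{TV}\big(W_t,\mathrm{Poisson}(\lambda_t)\big)\le q^{-c}.$$

*(b) Whatever the value of $\lambda_t$,*
$$\big|\Pr[W_t=0]-e^{-\lambda_t}\big|\le q^{-c}.$$

*(c) Along any sequence of such codes and radii with $\lambda_t\to\infty$ and $\ln\lambda_t=o(n)$, the variable $(W_t-\lambda_t)/\sqrt{\lambda_t}$ converges in law to a standard Gaussian.*

*Proof.* Let $c_0=\gamma/500$, and suppose that $\theta\lambda_t\le c_0\ln q$. We claim that
$$d_{TV}(\mathcal S,\mathcal S^*)\le5q^{-\gamma/60}. \tag{4}$$
This is trivial if $\mathcal A$ is empty. Otherwise take $J=J_0\ge(\gamma\ln q)/13$. For families $S$ and $F$ with $|F|<J$, the Bonferroni inequalities give
$$\Big|\mathbf 1[S=F]-\sum_{H\supseteq F,\ |H|<J}(-1)^{|H|-|F|}\mathbf 1[H\subseteq S]\Big|\le\sum_{H\supseteq F,\ |H|=J}\mathbf 1[H\subseteq S].$$
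Apply this to $\mathcal S$ on the event $G$, and to $\mathcal S^*$. Take expectations and sum over $F$. A family $H$ occurs at most $2^{|H|}$ times, and $\sum_{|H|=J}\Pr[H\subseteq\mathcal S^*]\le\mu^J/J!$. Hence
$$\sum_{|F|<J}\big|\Pr[\mathcal S=F,G]-\Pr[\mathcal S^*=F]\big|\le\sum_{i\le J}2^i\Delta_i+\frac{2(2\mu)^J}{J!}.$$
The total variation distance equals $\sum_F(\Pr[\mathcal S^*=F]-\Pr[\mathcal S=F])_+$. It therefore exceeds the left-hand side by at most $\Pr[|\mathcal S^*|\ge J]\le\mu^J/J!$. With Lemma 5, this gives
$$d_{TV}(\mathcal S,\mathcal S^*)\le2\delta e^{3\nu}+3(2e\mu/J)^J .$$
Since $\mu\le c_0\ln q$ and $\ln q\le3n$, we have $3\nu\le\gamma n/20$ and $2e\mu/J\le1/e$. The bound is thus at most $2e^{-\gamma n/20}+3e^{-J}$, which proves (4).

By Lemma 1(3), restoring the sets of size greater than $k+s_0$ on both sides costs at most $2q^{-2/3}$. Moreover $\pi(A)\le1/q$ whenever $|A|\ge n-t$. By Le Cam's inequality, the size of the thinned $\mathcal B_t$ is therefore within $\theta\lambda_t/q$ of $\mathrm{Poisson}(\theta\lambda_t)$. So the size of the thinned $\mathcal L_t$ is within $O(q^{-\gamma/60})$ of this law.

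Take $c=c_0/2$. The choice $\theta=1$ proves (a), and also (b) when $\lambda_t\le c_0\ln q$. For larger $\lambda_t$, choose $\theta=c_0(\ln q)/\lambda_t$. An empty list stays empty after thinning, so
$$\Pr[W_t=0]\le q^{-c_0}+O(q^{-\gamma/60}).$$
As $e^{-\lambda_t}\le q^{-c_0}$, this proves (b).

For (c), take $\theta=1$. By Lemma 1(3), $\mu=\lambda_t-o(1)$, and $W_t=|\mathcal S|$ with probability $1-o(1)$. Let $J\le J_0$ tend to infinity so slowly that $J\ln\lambda_t=o(n)$. Lemma 5 gives, for all $j\le J$,
$$\Big|\mathbb E\Big[\binom{|\mathcal S|}j\mathbf 1_G\Big]-\mathbb E\binom{|\mathcal S^*|}j\Big|\le2\delta(1+\nu)^{2J}=e^{-\gamma n/10+o(n)}.$$
The case $j=0$ shows that $\Pr[G]\to1$.

For fixed $l$, the polynomial $((x-\lambda_t)/\sqrt{\lambda_t})^l$ has coefficients at most $e^{o(n)}$ in absolute value in the basis $\binom xj$. Hence the $l$-th moments of $\mathbf 1_G(|\mathcal S|-\lambda_t)/\sqrt{\lambda_t}$ and of $(|\mathcal S^*|-\lambda_t)/\sqrt{\lambda_t}$ differ by $o(1)$.

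Finally, $|\mathcal S^*|$ is a sum of independent Bernoulli variables. Its variance is $(1+o(1))\lambda_t$, and each of its cumulants is $O_l(\lambda_t)$. Its normalized moments thus tend to the Gaussian moments, and (c) follows by the method of moments. ∎

**Remark 1.** For the family $\mathcal L_t$, the range in (a) is optimal up to the constant. Suppose that $t<r$ and
$$(16/\varepsilon)\log_2q\le\lambda_t\le2^{\varepsilon n/4}.$$
Lemma 1(3) forces $t\ge r-s_0\ge\varepsilon n/2$. So $\pi(A)\le\lambda_t/\binom nt\le2^{-\varepsilon n/4}$ whenever $|A|\ge n-t$. Any given family with at least $\lambda_t/2$ members then has probability at most $q^{-2n}$ under $\mathcal B_t$. Since $\mathcal L_t$ takes at most $q^n$ values, Chebyshev's inequality gives $d_{TV}(\mathcal L_t,\mathcal B_t)\ge1-q^{-n}-4/\lambda_t$.

**Remark 2.** Some condition on the rate is necessary. The $[q+1,q-1]_q$ Hamming code is MDS and perfect, so $\lambda_1=1$ and $W_1=1$ for every word.

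## III. Error Probability and Threshold

Let $P_e(p)$ be the ML error probability for a uniformly chosen codeword on the $q$-ary symmetric channel with crossover probability $p<1-1/q$. It does not depend on how ties are broken.

### A. Comparison with Random Codes

Let $\tau$ be the least $t$ with $\lambda_t\ge q^{-1/2}$. Write $b_t(p)=\binom ntp^t(1-p)^{n-t}$, and put
$$\psi=\frac{1-e^{-\lambda_\tau}}{\lambda_\tau},\qquad P^*(p)=(1-\psi)\,b_\tau(p)+\sum_{t>\tau}b_t(p).$$
Thus $P^*$ describes a decoder that corrects all errors of weight below $\tau$, a fraction $\psi$ of those of weight $\tau$, and no others.

Every value in $(0,1)$ occurs as a limit of $\psi$. Indeed, fix $x>0$ and take Reed–Solomon codes over prime fields with $q\sim\binom n{k+1}/x$. Then $\tau=r-1$ and $\lambda_\tau\to x$.

**Theorem 2.** *There is $c=c(\varepsilon)>0$ such that the following holds for large $n$, with $\rho=q^{-c}+e^{-cn}$. For every linear $[n,k]_q$ MDS code with $\varepsilon\le k/n\le1-\varepsilon$, and every $p\in[\varepsilon,1-\varepsilon]$,*
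$$|P_e(p)-P^*(p)|=O\big(\rho\,b_\tau(p)\big)=O\big(\rho\min\{P^*(p),1-P^*(p)\}\big).$$
*The same estimate holds for the average error probability of $q^k$ independent uniform codewords. Hence the two error probabilities have ratio $1+O(\rho)$, and so do the two success probabilities.*

*Proof.* Let $\kappa_t=\Pr[W_t\ge1]$ and $a_t=\lambda_t-\lambda_{t-1}$, with $\kappa_{-1}=\lambda_{-1}=0$. Exactly $q^n(\kappa_t-\kappa_{t-1})$ words lie at distance $t$ from the code. Each contributes $q^{-k}(p/(q-1))^t(1-p)^{n-t}$ to the success probability. Therefore
$$1-P_e(p)=\sum_t\psi_t\,b_t(p),\qquad \psi_t=\frac{\kappa_t-\kappa_{t-1}}{a_t}\in[0,1]. \tag{5}$$

Put $Q=\varepsilon q/2$. For $t\le r$ we have $a_{t+1}/a_t=(q-1)(n-t)/(t+1)\ge Q$. Hence $\lambda_t\ge Q\lambda_{t-1}$ and $a_t=(1-O(1/q))\lambda_t$ in this range.

By Lemma 1(1), $\lambda_r\ge\binom nk/e\ge2^{\varepsilon n}/e$. Together with Lemma 1(3), this gives $r-s_0\le\tau\le r$. For $t<r$, Lemma 1(2) gives $\mathbb E\binom{W_t}2\le e^2\lambda_t^2/2$. So
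$$\lambda_t-4\lambda_t^2\le\kappa_t\le\lambda_t,\qquad 1-\psi_t\le4\lambda_t^2/a_t=O(\lambda_t). \tag{6}$$

First let $t\ne\tau$. We use (6) for $t<\tau$, the bound $\psi_t\le1/a_t$ for $\tau<t\le r$, and $\psi_t=0$ for $t>r$. These give
$$\big|\psi_t-\mathbf 1[t<\tau]\big|=O\big(q^{1/2}Q^{-|t-\tau|}\big). \tag{7}$$

Now let $t=\tau$, and take for $c$ half of the constant of Theorem 1. There are three cases.

- If $\tau=r$, then $\psi_\tau$ and $\psi$ are both $O(1/\lambda_r)$.
- If $\tau<r$ and $\lambda_\tau\le q^{-c}$, then both are $1-O(\lambda_\tau)$, by (6).
- Otherwise $\psi_\tau=\kappa_\tau/\lambda_\tau+O(1/q)=\psi+O(q^{-c})$, by Theorem 1(b).

In all cases $\psi_\tau=\psi+O(\rho)$.

Both $p$ and $\tau/n$ are bounded away from $0$ and $1$. So the ratios $b_{\tau\pm1}/b_\tau$ lie in $[1/K,K]$ for some $K=K(\varepsilon)$. By log-concavity, $b_t\le K^{|t-\tau|}b_\tau$ for all $t$. The errors (7) therefore contribute $O(q^{-1/2}b_\tau)$ to (5), which proves the first estimate. The second follows from $P^*\ge b_{\tau+1}$ and $1-P^*\ge b_{\tau-1}$.

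For the random code, (5) holds with $\kappa_t=1-(1-\lambda_tq^{-k})^{q^k}$. This satisfies (6) and lies within $q^{-k}$ of $1-e^{-\lambda_t}$. The proof is therefore unchanged for $t\le r$. For $t>r$ we have $a_t\ge1$, so $\psi_t\le1-\kappa_r\le e^{-\lambda_r}$. This is doubly exponentially small in $n$, while $\rho\, b_\tau\ge e^{-cn}\varepsilon^n$. ∎

### B. Position of the Threshold

On $[0,1-1/q)$, the function $P_e$ is a nonconstant polynomial. It is nondecreasing, since the receiver can add noise. So there is at most one point $p_c$ with $P_e(p_c)=1/2$.

**Theorem 3.** *There is $c=c(\varepsilon)>0$ such that, for large $n$, every linear $[n,k]_q$ MDS code with $\varepsilon\le k/n\le1-\varepsilon$ has threshold*
$$p_c=\frac1{n+\frac13}\Big(\tau-\frac13+\frac{1-e^{-\lambda_\tau}}{\lambda_\tau}\Big)+O(n^{-1-c}).$$

*Proof.* Let $\varphi$ and $\Phi$ be the Gaussian density and distribution function, and let $D=\sqrt{np(1-p)}$. The classical expansion of the binomial law [13, Ch. VII] states that, uniformly for $p$ bounded away from $0$ and $1$,
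$$\sum_{t\le m}b_t(p)=\Phi(z)+\frac{(1-2p)(1-z^2)\varphi(z)}{6D}+O(1/n),\qquad z=\frac{m+\frac12-np}{D}.$$
For $|np-\tau|\le2$, apply this with $m=\tau-1$ and $m=\tau$, and apply Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$. We obtain
$$\frac12-P_e(p)=\frac{\varphi(0)}{D}\Big(\tau+\psi-\frac13-\Big(n+\frac13\Big)p+O(\rho+n^{-1/2})\Big).$$
The right-hand side changes sign within $O(\rho/n+n^{-3/2})$ of the stated main term. Since $q>\varepsilon n$, this is $O(n^{-1-c})$. ∎

### C. The $[2048,256]$ Code over $\mathbb F_{2^{64}}$

For this example, [2] places the threshold between $0.8$ and $0.875$. Stirling's formula gives
$$\lambda_{1773}\approx1.5\cdot10^{-17},\qquad \lambda_{1774}\approx43.9,\qquad \lambda_{1775}\approx1.3\cdot10^{20}.$$
Thus $\tau=1774$, and the main term of Theorem 3 is about $0.86592$.

Our constants are too weak to control the error term at this size. However, (5) and the inequalities in (6) use only two moments and remain valid. With $\psi_t\le 1/a_t$, they give $\psi_t>1-10^{-15}$ for $t\le1773$, then $\psi_{1774}<0.023$, and $\psi_t<10^{-19}$ for $t\ge1775$.

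Jogdeo and Samuels [14] proved that, for $0<j<n$ and $p=j/n$, the difference $\frac12-\sum_{t<j}b_t(p)$ lies between $b_j(p)/3$ and $2b_j(p)/3$. Applying this at $j=1773$ and $j=1774$ shows that every linear MDS code with these parameters satisfies
$$0.8657<\frac{1773}{2048}<p_c<\frac{1774}{2048}<0.8663 .$$

## IV. Conclusion

We asked whether the choice of an MDS code affects its performance against random errors. For linear codes, with rate and crossover probability bounded away from $0$ and $1$, it changes the ML error probability only by a factor $1+o(1)$, and the threshold only by $O(n^{-1-c})$. At every radius $t<n-k$, the balls around the codewords cover a fraction $1-e^{-\lambda_t}+O(q^{-c})$ of the space, as they do for a random code.

In the channel model of [2], a careful choice of evaluation points therefore gives no asymptotic advantage against an unbounded adversary. We leave open whether the Gaussian law persists when $\lambda_t$ is exponentially large, and whether Theorem 1 holds for nonlinear MDS codes.
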